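\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,enumitem}
\usepackage[margin=30truemm]{geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{label=(\roman*),font=\upshape}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Feas}{Feas}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\val}{val}
\newcommand{\norm}[1]{\lVert #1\rVert_{\rm F}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
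\newcommand{\calC}{\mathcal{C}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\hC}{\widehat{\mathcal{C}}}
\newcommand{\Eb}{\mathcal{E}_{\rm b}}
\newcommand{\bD}{\bm{D}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bO}{\bm{O}}
\newcommand{\bR}{\bm{R}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bv}{\bm{v}}
\newcommand{\sfM}{\mathsf{M}}
\newcommand{\sfQ}{\mathsf{Q}}

\title{\Large\sf Exponent--Growth Trade-offs in Radial-Type Error Bounds for Semidefinite Feasibility Problems: Complete Classification and Global Error Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
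In this paper, we study the trade-off between two features of a radial-type H\"older error bound for a semidefinite feasibility problem: its H\"older exponent, and the order at which its modulus grows with the norm of the test matrix.
The pairs that are valid for a given problem form an unbounded convex polygon, and we determine \emph{exactly which polygons occur}. No constraint qualification is assumed.
The main new restriction is a self-improvement property: a bound with exponent $\gamma\le 1/2$ and growth order $a<\gamma$ forces a global error bound with exponent $(\gamma-a)/(1-2a)$, and this exponent is optimal.
We also give a necessary and sufficient condition for a global H\"older error bound, and identify the best global exponent as the best local exponent of an explicit problem with a compact feasible set.
The global exponent can be arbitrarily small while the local one is $1/2$, and the number of edges of the polygon can be exponential in the matrix order.
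As an application, we show that optimality systems of strictly complementary semidefinite programs fall into three types according to their behavior at infinity.
\end{abstract}

\section{Introduction}
Let $\calS^n$ be the space of real symmetric matrices of order $n$, with the Frobenius norm, and let $\calS_+^n$ be its positive semidefinite cone.
For an affine space $\calV\subseteq\calS^n$, the \emph{semidefinite feasibility problem} $\Feas(\calV,\calS_+^n)$ asks for a point of $\calC\coloneqq\calV\cap\calS_+^n$. All problems in this paper are feasible.
An error bound estimates the \emph{forward error} $\dist(\bX,\calC)$ by the \emph{backward error}
\[
\Eb(\bX)\coloneqq\max\{\dist(\bX,\calV),\dist(\bX,\calS_+^n)\}.
\]
A \emph{local H\"older error bound} with exponent $\gamma\in(0,1]$ holds if, on each bounded set, the forward error is at most a constant multiple of $\Eb(\bX)^\gamma$.
A \emph{global} one holds if, on all of $\calS^n$, it is at most a constant multiple of $\Eb(\bX)^\gamma+\Eb(\bX)$. (The linear term is unavoidable far from $\calC$.)
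For $\gamma=1$, these bounds are called \emph{Lipschitz}.

Linear inequality systems always have a global Lipschitz error bound~\cite{Hoffman1952}.
For semidefinite problems, Sturm~\cite{Sturm2000} proved a local bound with exponent $2^{-d}$, where $d$ is the singularity degree; see \cite{Lourenco2021} for other cones and \cite{SWW2021,Pataki2026} for the discrepancy between the two errors in computations.
Recently, Nishijima, Li, and Louren\c{c}o~\cite{NLL2026} made the dependence on the bounded set explicit through \emph{radial-type} error bounds such as
\begin{equation}\label{eq:radial}
\dist(\bX,\calC)\le\mu(\norm{\bX})\,\Eb(\bX)^\gamma\quad\text{whenever $\Eb(\bX)\le1$}.
\end{equation}
They obtain $\gamma=2^{-d}$ with an explicit radial modulus function satisfying $\mu(\rho)=O(\rho^{2-\gamma})$ as $\rho\to\infty$.

In \eqref{eq:radial}, one would like $\gamma$ to be large and $\mu$ to grow slowly. These aims compete. Consider the system
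\begin{equation}\label{eq:intro}
\begin{pmatrix}0&w\\w&y\end{pmatrix}\succeq\bO,\qquad
\begin{pmatrix}0&z\\z&1\end{pmatrix}\succeq\bO,\qquad
\begin{pmatrix}z&w\\w&1\end{pmatrix}\succeq\bO
\end{equation}
in the variables $w,y,z$.
Its best exponent is $1/2$, and this exponent requires a modulus of order $\sqrt\rho$.
With the exponent $1/4$, a constant modulus suffices (Example~\ref{ex:intro}).
The first bound is better for matrices of moderate norm, and the second is better for large ones.
This raises the following question:
\emph{How much radial growth can be saved by giving up part of the H\"older exponent? Which trade-offs occur among semidefinite feasibility problems, and when can the growth be removed altogether?}

Inequalities containing both a H\"older exponent and a power of the norm go back to H\"ormander~\cite{Hormander1958}, and effective versions for semialgebraic mappings are given in \cite{KSS2016}.
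Like \cite{NLL2026}, these results supply one valid pair of exponents. We know of no description of the set of all valid pairs.
For global Lipschitz bounds, there are sufficient conditions that strengthen Slater's condition~\cite{DH1999,Zhang2000}, general criteria that involve all boundary points of the feasible set~\cite{LP1998}, and a complete answer for a single second-order cone~\cite{NY2002}.
For global H\"older bounds, there is a criterion in terms of sequences that is valid for all continuous semialgebraic functions~\cite{DHP2017}, but it does not identify the exponent.

To state our answer, let $\gamma^\star$ be the best local H\"older exponent. For $\gamma\in[0,\gamma^\star]$, let $\omega(\gamma)$ be the least $a\ge0$ such that \eqref{eq:radial} holds with $\mu(\rho)$ a multiple of $(1+\rho)^a$.
We call $\omega$ the \emph{growth function} of the problem. Our contributions are the following.
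\begin{enumerate}[label=(\arabic*)]
\item Firstly, we classify growth functions (Theorem~\ref{thm:main}).
They are exactly the convex, nondecreasing, piecewise affine functions on $[0,\gamma^\star]$ with rational data such that
\[
\gamma^\star\in(0,\tfrac12]\cup\{1\},\qquad
\omega(0)\in\{0\}\cup[\tfrac12,1),\qquad
\omega(\gamma^\star)\le\omega(0)+1-\gamma^\star,
\]
and every nonzero affine piece, when extended, passes through or above the point $(\frac12,\frac12)$.
Each of them is realized with blocks of order at most two.
A problem of order $n$ can have $2^{\Omega(n)}$ affine pieces (Theorem~\ref{thm:exp}).

\item Secondly, we determine when the growth can be removed.
Any bound \eqref{eq:radial} whose growth order is less than $\min\{\gamma,1/2\}$ improves itself to a global H\"older error bound (Theorem~\ref{thm:self}).
A global bound exists if and only if a closedness condition of Pataki and one dimension identity hold. Its best exponent is then the best local exponent of a compact problem, obtained by deleting the rows and columns that carry the recession cone (Theorem~\ref{thm:global}).

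\item Thirdly, we apply these results to the optimality system of a strictly complementary semidefinite program (SDP).
Either the square-root bound of \cite[Section~5]{NLL2026} holds with constant moduli, or there is no global H\"older bound with any exponent and the modulus must grow at least like $\sqrt\rho$ (Theorem~\ref{thm:sdp}).
\end{enumerate}

Section~\ref{sec:prelim} collects definitions and known facts.
Section~\ref{sec:general} derives the restrictions on $\omega$ and the results on global error bounds, and Section~\ref{sec:tight} constructs problems with prescribed growth functions.
Section~\ref{sec:sdp} treats SDPs, and Section~\ref{sec:conclusion} discusses what remains open.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
We write $\bX\succeq\bY$ if $\bX-\bY\in\calS_+^n$, and $\lambda_{\min}^+(\bX)$ for the smallest positive eigenvalue of $\bX$.
The projection onto a closed convex set $\calT$ is $P_{\calT}$, and its affine hull is $\aff\calT$.
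Let $\calL\coloneqq\calV-\calV$, so that $\calL\cap\calS_+^n$ is the recession cone of $\calC$. We put
\[
\calC_\epsilon\coloneqq\{\bX\in\calV\mid\bX+\epsilon\bI\succeq\bO\},\qquad
\rho(\bX)\coloneqq1+\norm{\bX},\qquad
\delta(\bX)\coloneqq\dist(\bX,\aff\calC).
\]
Note that $\Eb(\bX)\le\sqrt n\,\epsilon$ on $\calC_\epsilon$.
The notation $f\lesssim g$ means $f\le Kg$, where the constant $K$ may depend on the problem and on the exponents under discussion, but not on test points or on parameters such as $\epsilon$ and $t$.
Since projections are nonexpansive, $\rho(P_{\calT}(\bX))\lesssim\rho(\bX)$ for each fixed $\calT$.

\subsection{Maximum rank solutions and regularity}
We fix matrices $\bU\in\calC$ and $\bR\in\calL\cap\calS_+^n$ of maximum rank.
Every element of $\aff\calC$ vanishes on $\ker\bU$, and every element of $\calL\cap\calS_+^n$ vanishes on $\ker\bR$.
Since $\bU+\bR\in\calC$, we have $\ker\bU\subseteq\ker\bR$.

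\begin{definition}[\textbf{Regularity}]
The subspace $\calL$ is \emph{regular at} $\bW\in\calS_+^n$ if every $\bD\in\calL$ with $\bv^\top\bD\bv\ge0$ for all $\bv\in\ker\bW$ satisfies $\bD\bv=\bm0$ for all $\bv\in\ker\bW$.
\end{definition}

We use this condition only at $\bU$ and $\bR$, where it is due to Pataki.
Regularity at $\bR$ is equivalent to the closedness of $\calS_+^n+\calL^\perp$~\cite{Pataki2007}, and regularity at $\bU$ says that the system is \emph{well behaved} in the sense of SDP duality~\cite[Theorem~2]{Pataki2017}.
Our proofs do not need these equivalences.

\begin{lemma}\label{lem:irregular}
If $\calL$ is not regular at $\bW$, then there are $\bD\in\calL$, a unit vector $\bv\in\ker\bW$, and $K>0$ such that $\bD\bv\ne\bm0$ and $t\bD+Kt^2\bW+\bI\succeq\bO$ for all $t\ge1$.
\end{lemma}
\begin{proof}
Take $\bD$ and $\bv$ violating regularity, and choose an orthonormal basis in which $\bW=\Diag(\bW_{11},\bO)$ with $\bW_{11}$ positive definite.
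In the corresponding blocks, $t\bD_{22}+\bI\succeq\bI$.
By the Schur complement, it suffices that $t\bD_{11}+Kt^2\bW_{11}\succeq t^2\bD_{12}\bD_{12}^\top$ for $t\ge1$, which holds for large $K$.
\end{proof}

\subsection{Error bounds and the trade-off region}
We use Sturm's theorem in the following form.

\begin{theorem}[{\cite[Theorem~3.3]{Sturm2000}}]\label{thm:sturm}
Every feasible problem $\Feas(\calV,\calS_+^n)$ has a local H\"older error bound with some positive exponent.
The exponent $1/2$ is valid if there are $\bX\in\calC$ and $\bZ\in\calS_+^n\cap\calV^\perp$ with $\rank\bX+\rank\bZ=n$.
\end{theorem}

\begin{definition}[\textbf{Trade-off region}]
A pair $(\gamma,a)\in[0,1]\times\bbR_+$ is \emph{admissible} if
$\dist(\bX,\calC)\lesssim\rho(\bX)^a\Eb(\bX)^\gamma$ whenever $0<\Eb(\bX)\le1$.
The set $\calP$ of admissible pairs is the \emph{trade-off region} of the problem.
\end{definition}

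\begin{lemma}\label{lem:forms}
For $(\gamma,a)\in[0,1]\times\bbR_+$, admissibility is equivalent to each of the following.
\begin{enumerate}
\item For some $\tau\in(0,1]$, we have $\dist(\bX,\calC)\lesssim\rho(\bX)^a\epsilon^\gamma$ whenever $0<\epsilon\le\tau$ and $\bX\in\calC_\epsilon$.
\item For some $\tau\in(0,1]$, we have $\dist(\bX,\calC)\lesssim\rho(\bX)^a\Eb(\bX)^\gamma$ whenever $0<\Eb(\bX)\le\tau$.
\item We have $\dist(\bX,\calC)\lesssim\rho(\bX)^a(\Eb(\bX)^\gamma+\Eb(\bX))$ for all $\bX\in\calS^n\setminus\calC$.
\end{enumerate}
In that case, {\upshape(i)} and {\upshape(ii)} hold with $\tau=1$.
\end{lemma}
\begin{proof}
Clearly, (iii) gives (i) and (ii) with $\tau=1$.
The matrix $P_{\calV}(\bX)$ lies in $\calC_{2\Eb(\bX)}$ and within distance $\Eb(\bX)$ of $\bX$, so (i) implies (ii).
Assume (ii), and let $\Eb(\bX)>\tau$.
Put $\lambda\coloneqq\tau/\Eb(\bX)$ and $\bX'\coloneqq\lambda\bX+(1-\lambda)P_{\calC}(\bX)$.
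Then $\Eb(\bX')\le\tau$ by convexity, $\rho(\bX')\lesssim\rho(\bX)$, and $\dist(\bX',\calC)=\lambda\dist(\bX,\calC)$.
Applying (ii) to $\bX'$ gives (iii).
\end{proof}

In particular, for $\gamma>0$, the pair $(\gamma,0)$ is admissible exactly when a global error bound with exponent $\gamma$ holds.
Admissibility is preserved by decreasing $\gamma$ or increasing $a$.
The region $\calP$ is convex, because a weighted geometric mean of two valid bounds is valid.
The next lemma is a general consequence of semialgebraicity, which we derive from \cite{AGS2020} in Appendix~\ref{app:poly}.

\begin{lemma}\label{lem:poly}
The region $\calP$ is defined by finitely many nonstrict linear inequalities with rational coefficients.
\end{lemma}

Since $(0,1)\in\calP$, we may therefore define
\[
\gamma^\star\coloneqq\max\{\gamma\mid(\gamma,a)\in\calP\text{ for some }a\},\qquad
\omega(\gamma)\coloneqq\min\{a\mid(\gamma,a)\in\calP\}\quad(0\le\gamma\le\gamma^\star).
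\]
Proposition~\ref{prop:local} shows that $\gamma^\star$ is the best local exponent, as announced in the introduction.
An \emph{affine piece} of $\omega$ is an affine function on $\bbR$ that agrees with $\omega$ on an interval of positive length.

Restricting to power moduli loses nothing.
For rational $\gamma\le\gamma^\star$, the smallest nondecreasing $\mu$ in \eqref{eq:radial} is semialgebraic and eventually positive. It is thus asymptotic to a positive multiple of a power of $\rho$, and that power must be $\rho^{\omega(\gamma)}$.

\section{Restrictions on radial-type error bounds}\label{sec:general}
We begin with an outline of the argument.
\emph{In Section~\ref{subsec:hull}, we reduce the forward error to the distance $\delta(\bX)$ from the affine hull of $\calC$, at the cost of a factor $\rho(\bX)^{\omega(0)}$.
In Section~\ref{subsec:core}, we show that this factor is either constant or at least $\sqrt{\rho(\bX)}$, and that in the first case the problem is compact modulo its recession directions.
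In Section~\ref{subsec:global}, we use this compactness to replace any $\bX\in\calC_\epsilon$ by a comparably bad point of norm $O(1+\delta(\bX)^2/\epsilon)$.
Substituting that point into a radial-type bound eliminates the norm.}

\subsection{Distance to the affine hull and the best H\"older exponent}\label{subsec:hull}
Moving a test point toward a fixed Slater point is a classical way to restore feasibility~\cite{Robinson1975}, and it costs a factor $\rho(\bX)$; see also \cite[Section~3.1]{NLL2026}.
We lower the cost by choosing a relative interior point close to the test point.

\begin{lemma}\label{lem:hull}
For $\epsilon\in(0,1]$ and $\bX\in\calC_\epsilon$, we have
$\dist(\bX,\calC)\lesssim\rho(\bX)^{\omega(0)}(\epsilon+\delta(\bX))$.
\end{lemma}
\begin{proof}
Let $\bY\coloneqq P_{\aff\calC}(\bX)$ and $\eta\coloneqq\epsilon+\delta(\bX)$, so that $\bY\in\calC_\eta$.
It suffices to show that $\dist(\bY,\calC)\lesssim\rho(\bY)^{\omega(0)}\eta$.
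If $\bU=\bO$, then $\bY=\bO\in\calC$. Otherwise, put $\lambda\coloneqq\lambda_{\min}^+(\bU)$.
For $\eta\ge\lambda/2$, the claim follows from Lemma~\ref{lem:forms}(iii) applied to the pair $(0,\omega(0))$.

Let $\eta<\lambda/2$.
Then $2\bY-\bU\in\calC_{\lambda+\norm{\bU}}$ has bounded backward error, so the same lemma gives $\bZ\in\calC$ with $\norm{2\bY-\bU-\bZ}\lesssim\rho(\bY)^{\omega(0)}$.
The matrix $\bW\coloneqq(\bU+\bZ)/2\in\calC$ satisfies $\bW\succeq\bU/2$ and $\norm{\bW-\bY}\lesssim\rho(\bY)^{\omega(0)}$.
Put $t\coloneqq2\eta/\lambda<1$.
The matrix $(1-t)\bY+t\bW\in\aff\calC$ vanishes on $\ker\bU$, and its eigenvalues on the range of $\bU$ are at least $-\eta+t\lambda/2=0$.
Hence it lies in $\calC$, at distance $t\norm{\bW-\bY}$ from $\bY$.
\end{proof}

\begin{proposition}\label{prop:local}
If a local H\"older error bound with exponent $\gamma$ holds, then $(\gamma,\omega(0)+1-\gamma)$ is admissible.
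Consequently, $\gamma^\star$ is positive and is the largest local exponent.
Moreover, $\gamma^\star=1$ if $\calL$ is regular at $\bU$, and $\gamma^\star\le1/2$ otherwise.
\end{proposition}
\begin{proof}
Let $\epsilon\in(0,1]$, $\bX\in\calC_\epsilon$, and $\rho\coloneqq\rho(\bX)$.
The matrix $\bX'\coloneqq\bU+(\bX-\bU)/\rho$ lies in $\calC_{\epsilon/\rho}$ and has norm at most $\norm{\bU}+1$.
The local bound gives $\delta(\bX)=\rho\,\delta(\bX')\lesssim\rho^{1-\gamma}\epsilon^\gamma$, and Lemma~\ref{lem:hull} proves the first assertion.
The second follows from Theorem~\ref{thm:sturm} and Lemma~\ref{lem:forms}(iii).

Suppose that $\calL$ is regular at $\bU$, and let $\calL_{\bU}$ consist of the elements of $\calL$ that vanish on $\ker\bU$.
For $\bD\in\calL_{\bU}$, we have $\bU+t\bD\in\calC$ for small $|t|$, so $\bU+\calL_{\bU}\subseteq\aff\calC$.
Let $\nu(\bD)\coloneqq\max\{-\bv^\top\bD\bv\mid\bv\in\ker\bU,\ \|\bv\|_2\le1\}$.
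This function is continuous, positively homogeneous, and invariant under translation by $\calL_{\bU}$. By regularity, it is positive on $\calL\setminus\calL_{\bU}$.
Compactness of the unit sphere of $\calL\cap\calL_{\bU}^\perp$ yields $\dist(\bD,\calL_{\bU})\lesssim\nu(\bD)$ on $\calL$.
Thus $\delta(\bX)\lesssim\nu(\bX-\bU)\le\epsilon$ on $\calC_\epsilon$, and $\gamma^\star=1$ by Lemma~\ref{lem:hull}.

Otherwise, apply Lemma~\ref{lem:irregular} with $\bW=\bU$.
For $t\ge1$, the matrices $\bU+\bD/(Kt)\in\calC_{1/(Kt^2)}$ are bounded, and their distance from $\calC$ is at least $\|\bD\bv\|_2/(Kt)$.
Hence $\gamma^\star\le1/2$.
\end{proof}

\subsection{The recession cone and the core problem}\label{subsec:core}
Let $r\coloneqq\rank\bR$, and choose an orthonormal basis in which $\bR=\Diag(\bR_{11},\bO)$ with $\bR_{11}$ positive definite of order $r$.
From now on, blocks refer to this partition, and $\pi(\bX)\coloneqq\bX_{22}$.

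\begin{definition}[\textbf{Core problem}]
The \emph{core} of $\Feas(\calV,\calS_+^n)$ is $\Feas(\pi(\calV),\calS_+^{n-r})$.
Its feasible set, its relaxed feasible sets, and its best local exponent are denoted by $\hC$, $\hC_\epsilon$, and $\widehat\gamma$.
If $r=n$, then the core consists of a single point and we set $\widehat\gamma\coloneqq1$.
\end{definition}

Clearly, $\pi(\calC_\epsilon)\subseteq\hC_\epsilon$ for $\epsilon\ge0$.
Fix an affine mapping $\sigma\colon\pi(\calV)\to\calV$ such that $\pi\circ\sigma$ is the identity.
By the Schur complement, for every $\epsilon>0$,
\begin{equation}\label{eq:lift}
\bW\in\hC_\epsilon\quad\Longrightarrow\quad\sigma(\bW)+t\bR\in\calC_{2\epsilon}\ \text{ for all large $t$}.
\end{equation}
Let $\calL_{\bR}\coloneqq\{\bD\in\calL\mid\bD_{12}=\bO,\ \bD_{22}=\bO\}$.
Each $\bD\in\calL_{\bR}$ satisfies $\bD+t\bR\succeq\bO$ for large $t$, so $\calL_{\bR}$ is the span of the recession cone.
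In particular, $\aff\calC$ and $\delta$ are invariant under translation by $\calL_{\bR}$.

Regularity at $\bR$ says that $\bD\in\calL$ and $\pi(\bD)\succeq\bO$ imply $\bD\in\calL_{\bR}$.
In that case, $\calL\cap\ker\pi=\calL_{\bR}$, and the recession cone $\pi(\calL)\cap\calS_+^{n-r}$ of $\hC_1$ is trivial. Therefore,
\begin{equation}\label{eq:compact}
\text{if $\calL$ is regular at $\bR$, then $\hC_1$ is compact and $\bX-\sigma(\pi(\bX))\in\calL_{\bR}$ for all $\bX\in\calV$.}
\end{equation}

\begin{proposition}\label{prop:gap}
If $\calL$ is regular at $\bR$, then $\omega(0)=0$. Otherwise, $1/2\le\omega(0)<1$.
\end{proposition}
\begin{proof}
Suppose that $\calL$ is regular at $\bR$, and let $\bX\in\calC_1$.
By \eqref{eq:compact}, the matrix $\bD\coloneqq\bX-\sigma(\pi(\bX))\in\calL_{\bR}$ is at a uniformly bounded distance from $\bX$, so its eigenvalues are uniformly bounded below.
Hence $\bD+t\bR\succeq\bO$ for some $t$ independent of $\bX$.
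The point $\bU+\bD+t\bR\in\calC$ shows that $\dist(\bX,\calC)\lesssim1$, that is, $\omega(0)=0$.

Now suppose that $\calL$ is not regular at $\bR$, and put $a\coloneqq\omega(0)$.
Let $g>0$ be a local exponent of $\Feas(\calL,\calS_+^n)$.
For $\bX\in\calC_1$, we apply this local bound to $(\bX-\bU)/\rho(\bX)$ and obtain
\[
\dist(\bX,\calC)\le\dist(\bX-\bU,\calL\cap\calS_+^n)\lesssim\rho(\bX)^{1-g}.
\]
Thus $a<1$. We claim that
\begin{equation}\label{eq:rec}
\dist(\bY,\calL\cap\calS_+^n)\lesssim\rho(\bY)^a\quad\text{for all $\bY\in\calL$ with $\bY+\bI\succeq\bO$}.
\end{equation}
Let $\calT\coloneqq\calC-\bU$, $\bY_0\coloneqq P_{\calT}(\bY)$, and $\bY_{k+1}\coloneqq P_{2^{-k-1}\calT}(\bY_k)$ for $k\ge0$.
Since $\bU+\bY\in\calC_1$, we have $\norm{\bY-\bY_0}\lesssim\rho(\bY)^a$.
Since $\bO\in\calT$, we have $\norm{\bY_k}\le\norm{\bY}$.
From $\bU+2^k\bY_k\in\calC$, we get $\bU+2^{k+1}\bY_k\in\calC_{\norm{\bU}}$. Hence Lemma~\ref{lem:forms}(iii) gives, uniformly in $k$,
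\[
\norm{\bY_k-\bY_{k+1}}=2^{-k-1}\dist(\bU+2^{k+1}\bY_k,\calC)\lesssim2^{-k(1-a)}\rho(\bY)^a.
\]
These bounds are summable. The limit of $(\bY_k)$ lies in $\calL\cap\calS_+^n$ because $\bY_k\succeq-2^{-k}\bU$, which proves \eqref{eq:rec}.

Finally, apply Lemma~\ref{lem:irregular} with $\bW=\bR$, and take $\bY=t\bD+Kt^2\bR$ in \eqref{eq:rec}.
This gives $t\|\bD\bv\|_2\lesssim t^{2a}$ for $t\ge1$, so $a\ge1/2$.
\end{proof}

\subsection{From radial-type error bounds to global error bounds}\label{subsec:global}
\begin{lemma}[\textbf{Norm reduction}]\label{lem:reduce}
Suppose that $\calL$ is regular at $\bR$.
For every $\epsilon\in(0,1]$ and $\bX\in\calC_\epsilon$, there is $\bX'\in\calC_\epsilon$ such that
\[
\delta(\bX')=\frac{\delta(\bX)}2\qquad\text{and}\qquad\rho(\bX')\lesssim1+\frac{\delta(\bX)^2}{\epsilon}.
\]
\end{lemma}
\begin{proof}
Let $\bY\coloneqq(\bU+\sigma(\pi(\bX)))/2\in\calV$.
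By \eqref{eq:compact}, we have $\norm{\bY}\lesssim1$ and $\delta(\bY)=\delta(\bX)/2$.
The matrix $\bm H\coloneqq\bU_{22}+\epsilon\bI$ is positive definite, and $\bX_{22}+\epsilon\bI\succeq\bO$ gives $\bY_{22}+\epsilon\bI\succeq\bm H/2$.

Let $\bG\coloneqq P_{\aff\calC}(\bY)$, which is also uniformly bounded.
If $\bv\in\ker\bU_{22}$, then $(\bm0,\bv)\in\ker\bU$, and so $\bG_{12}\bv=\bm0$.
Thus only the positive eigenvalues of $\bU_{22}$ contribute to $\bG_{12}\bm H^{-1/2}$, and $\norm{\bG_{12}\bm H^{-1/2}}\lesssim1$ uniformly in $\epsilon$.
On the other hand, $\norm{(\bY-\bG)_{12}\bm H^{-1/2}}\le\delta(\bY)/\sqrt\epsilon$. Therefore,
\[
\norm{\bY_{12}(\bY_{22}+\epsilon\bI)^{-1}\bY_{12}^\top}\le2\norm{\bY_{12}\bm H^{-1/2}}^2\lesssim1+\delta(\bX)^2/\epsilon.
\]
By the Schur complement, $\bX'\coloneqq\bY+K(1+\delta(\bX)^2/\epsilon)\bR$ lies in $\calC_\epsilon$ for a sufficiently large constant $K$.
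Since $\bR\in\calL_{\bR}$, we have $\delta(\bX')=\delta(\bY)$.
\end{proof}

\begin{theorem}[\textbf{Self-improvement of radial-type error bounds}]\label{thm:self}
Let $(\gamma,a)$ be admissible with $a<\min\{\gamma,1/2\}$.
Then a global error bound holds with exponent
\[
\beta\coloneqq\begin{cases}\dfrac{\gamma-a}{1-2a}&(\gamma\le1/2),\\[6pt]1&(\gamma>1/2).\end{cases}
\]
\end{theorem}
\begin{proof}
Since $\omega(0)\le a<1/2$, Proposition~\ref{prop:gap} shows that $\calL$ is regular at $\bR$ and $\omega(0)=0$.
If $\gamma>1/2$, then Proposition~\ref{prop:local} gives $\gamma^\star=1$ and shows that $(1,0)$ is admissible.

Let $\gamma\le1/2$, so that $0<\beta\le1/2$.
Take $\epsilon\in(0,1]$ and $\bX\in\calC_\epsilon$, and write $\delta\coloneqq\delta(\bX)$.
Applying the admissible pair to the matrix $\bX'$ of Lemma~\ref{lem:reduce}, we obtain
\[
\delta\le2\dist(\bX',\calC)\lesssim(1+\delta^2/\epsilon)^a\epsilon^\gamma.
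\]
If $\delta^2\le\epsilon$, then $\delta\le\epsilon^\beta$.
Otherwise, the display gives $\delta^{1-2a}\lesssim\epsilon^{\gamma-a}$.
In both cases $\delta\lesssim\epsilon^\beta$, and Lemma~\ref{lem:hull} shows that $(\beta,0)$ is admissible.
\end{proof}

\begin{theorem}[\textbf{Characterization of global error bounds}]\label{thm:global}
The following are equivalent.
\begin{enumerate}
\item For every sequence $(\bX_k)$ in $\calS^n$, $\Eb(\bX_k)\to0$ implies $\dist(\bX_k,\calC)\to0$.
\item A global H\"older error bound holds with some positive exponent.
\item The subspace $\calL$ is regular at $\bR$, and
\begin{equation}\label{eq:dim}
\dim\calC=\dim(\calL\cap\calS_+^n)+\dim\hC.
\end{equation}
\end{enumerate}
If they hold, then the best global exponent is $\widehat\gamma$.
If they fail, then $\omega(\gamma)\ge\min\{\gamma,1/2\}$ for all $\gamma\in[0,\gamma^\star]$.
Moreover, a global Lipschitz error bound holds if and only if $\calL$ is regular at both $\bU$ and $\bR$.
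\end{theorem}
\begin{proof}
If $\calL$ is regular at $\bR$, then the fibers of $\pi$ on $\aff\calC$ are translates of $\calL_{\bR}$, so $\dim\pi(\calC)=\dim\calC-\dim\calL_{\bR}$.
Since $\pi(\calC)\subseteq\hC$, the identity \eqref{eq:dim} is then equivalent to
\begin{equation}\label{eq:hulls}
\pi(\aff\calC)=\aff\hC.
\end{equation}

Clearly, (ii) implies (i).
Assume (i). The forward error is then at most $1$ whenever the backward error is small enough, so $\omega(0)=0$ by Lemma~\ref{lem:forms}.
By Proposition~\ref{prop:gap}, $\calL$ is regular at $\bR$.
Given $\bW\in\hC$, \eqref{eq:lift} provides $\bX_k\in\calC_{2/k}$ with $\pi(\bX_k)=\bW$.
Then $\dist(\bW,\pi(\aff\calC))\le\dist(\bX_k,\calC)\to0$.
This proves \eqref{eq:hulls}, and hence (iii).

Assume (iii). By \eqref{eq:compact} and \eqref{eq:hulls}, we have $\sigma(\hC)\subseteq\aff\calC$.
Let $\epsilon\in(0,1]$ and $\bX\in\calC_\epsilon$.
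Since $\pi(\bX)\in\hC_\epsilon$ lies in the compact set $\hC_1$ and $\sigma$ is Lipschitz continuous, the local bound for the core gives
\[
\delta(\bX)=\delta(\sigma(\pi(\bX)))\lesssim\dist(\pi(\bX),\hC)\lesssim\epsilon^{\widehat\gamma}.
\]
As $\omega(0)=0$, Lemma~\ref{lem:hull} proves (ii) with exponent $\widehat\gamma$.

Conversely, suppose that $(\gamma,0)$ is admissible.
For $\epsilon\le1/2$ and $\bW\in\hC_\epsilon$, take $\bX\in\calC_{2\epsilon}$ with $\pi(\bX)=\bW$.
Then $\dist(\bW,\hC)\le\dist(\bX,\calC)\lesssim\epsilon^\gamma$, so $\gamma\le\widehat\gamma$.
The lower bound on $\omega$ follows from Theorem~\ref{thm:self}.
Finally, by Proposition~\ref{prop:local}, the pair $(1,0)$ is admissible if and only if $\gamma^\star=1$ and $\omega(0)=0$.
By Propositions~\ref{prop:local} and~\ref{prop:gap}, these are the two regularity conditions.
\end{proof}

\begin{remark}[\textbf{Relation to known global error bounds}]
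Zhang~\cite{Zhang2000} obtains a global Lipschitz bound when the recession cone meets the interior of the cone, and when $\calC$ is bounded and Slater's condition holds.
In the first case, $\bR$ and $\bU$ are positive definite. In the second, $\bR=\bO$ and $\bU$ is positive definite.
Both regularity conditions are then automatic.
The equivalence of (i) and (ii) is a convex version of \cite[Theorem~2]{DHP2017}; the new parts of Theorem~\ref{thm:global} are the algebraic criteria and the exponents.
\end{remark}

\subsection{Classification of the growth functions}
\begin{theorem}[\textbf{All possible trade-offs}]\label{thm:main}
Let $\gamma^\star\in(0,1]$.
A function $\omega\colon[0,\gamma^\star]\to\bbR_+$ is the growth function of a semidefinite feasibility problem with best local exponent $\gamma^\star$ if and only if the following conditions hold.
\begin{enumerate}[label=(C\arabic*)]
\item The number $\gamma^\star$ is rational, and $\omega$ is the maximum of finitely many nondecreasing affine functions with rational coefficients.
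\item $\gamma^\star\in(0,1/2]\cup\{1\}$ and $\omega(0)\in\{0\}\cup[1/2,1)$.
\item $\omega(\gamma^\star)\le\omega(0)+1-\gamma^\star$.
\item Every nonzero affine piece $\ell$ of $\omega$ satisfies $\ell(1/2)\ge1/2$.
\end{enumerate}
The problem can be chosen block diagonal, with blocks of order at most two.
\end{theorem}
\begin{proof}[Proof of necessity]
Condition (C1) follows from Lemma~\ref{lem:poly} and the monotonicity of $\omega$. Conditions (C2) and (C3) follow from Propositions~\ref{prop:local} and~\ref{prop:gap}.
If $\gamma^\star=1$, then $\omega$ is constant by (C3), and (C4) follows from (C2).

Let $\gamma^\star\le1/2$, and let $\ell$ be a nonzero affine piece.
Choose $\gamma\in(0,\gamma^\star)$ with $a\coloneqq\ell(\gamma)=\omega(\gamma)>0$, and suppose that $\ell(1/2)<1/2$.
Then $\omega(0)\le a<1/2$, so $\omega(0)=0$.
By convexity, $\ell\le\omega$ on $[0,\gamma^\star]$. In particular, $\ell(0)\le0$, and
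$a=(1-2\gamma)\ell(0)+2\gamma\ell(1/2)<\gamma$.
Theorem~\ref{thm:self} now gives $\ell(\beta)\le\omega(\beta)=0$, where $\gamma=(1-2a)\beta+2a\cdot\frac12$.
It follows that $a=(1-2a)\ell(\beta)+2a\ell(1/2)<a$, a contradiction.
\end{proof}

Sufficiency is proved in Section~\ref{subsec:general}. We record one consequence first.

\begin{corollary}\label{cor:sharp}
For all rational numbers $0<c\le\gamma^\star\le1/2$, there is a problem whose best local exponent is $\gamma^\star$ and whose best global exponent is $c$.
For rational $(\gamma,a)$, the exponent in Theorem~\ref{thm:self} cannot be improved.
\end{corollary}
\begin{proof}
Take $\omega=0$ if $c=1/2$, and $\omega(\gamma)=\max\{0,(\gamma-c)/(1-2c)\}$ otherwise. Conditions (C1)--(C4) hold.
For the second assertion, only $\gamma\le1/2$ needs attention. With $\gamma^\star=1/2$ and $c=\beta$, the same function satisfies $\omega(\gamma)\le a$.
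\end{proof}

\section{Problems with a prescribed growth function}\label{sec:tight}
In this section, a \emph{system} is a finite list of linear matrix inequalities $\bm A_j(\bm x)\succeq\bO$ of order one or two.
It defines a feasibility problem in which $\calV$ is the image of $\bm x\mapsto\Diag(\bm A_1(\bm x),\bm A_2(\bm x),\dots)$.
Every variable will appear as a matrix entry, so this mapping is injective.
We call $\bm x$ \emph{$\epsilon$-feasible} if $\bm A_j(\bm x)+\epsilon\bI\succeq\bO$ for all $j$.
By Lemma~\ref{lem:forms}, admissibility can be tested on $\epsilon$-feasible points with $\epsilon\in(0,1]$, measuring distances in the variables and putting $\rho\coloneqq1+\|\bm x\|_2$.

If two systems in disjoint variables are joined, then the trade-off region of the result is the intersection of their regions.
One inclusion follows by adding the two bounds, and the other by fixing a feasible point of one system.

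\subsection{Weighted geometric means}
Let $\sfQ(z;u,v)$ denote the constraint $\left(\begin{smallmatrix}u&z\\z&v\end{smallmatrix}\right)\succeq\bO$, and write $[u]\coloneqq|u|+\epsilon$.
At an $\epsilon$-feasible point, we have $z^2\le[u][v]$, and hence
\begin{equation}\label{eq:Q}
[z]\le2\sqrt{[u][v]}.
\end{equation}

\begin{example}[\textbf{The system from the introduction}]\label{ex:intro}
The feasible set of \eqref{eq:intro} is given by $w=z=0$ and $y\ge0$.
By \eqref{eq:Q}, $\epsilon$-feasible points satisfy $|z|\lesssim\sqrt\epsilon$ and $|w|\lesssim\min\{\sqrt{\epsilon\rho},\epsilon^{1/4}\}$, so $(1/2,1/2)$ and $(1/4,0)$ are admissible.
The point $(w,y,z)=(t^{-1/2},t,t^{-1})$ is $t^{-2}$-feasible, so every admissible pair has $a\ge2\gamma-1/2$.
Thus $\omega(\gamma)=\max\{0,2\gamma-1/2\}$, and $\gamma^\star=1/2$ because $\omega$ is not constant.
Passing to the core deletes the row and column of $y$. Only the last two constraints remain, and they have exponent $1/4$.
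\end{example}

Weighted geometric means have standard representations by $2\times2$ blocks~\cite{BN2001book}.
Here the auxiliary variables also contribute to the forward error, so we need a representation that keeps them small.
It is based on a mediated set in the sense of Reznick~\cite{Reznick1989}.

Let $\theta\in(0,1)$ be rational. Choose an even $N$ such that $q\coloneqq\theta N$ is an integer, and put $p\coloneqq\min\{q,N/2\}$.
For a variable $z$ and affine functions $u,v$ of other variables, the system $\sfM_\theta(z;u,v)$ has the variables $z_p,\dots,z_{N-1}$, where $z_q=z$ and the others are new.
With $z_0\coloneqq v$ and $z_N\coloneqq u$, its constraints are
\[
\sfQ(z_p;z_0,z_{2p}),\qquad\sfQ(z_i;z_{i-1},z_{i+1})\ \ (p<i<N),\qquad z\ge0,\qquad0\le z_i\le z\ \ (q<i<N).
\]
Note that $p=q$ when $\theta\le1/2$.

\begin{lemma}\label{lem:mean}
The system $\sfM_\theta(z;u,v)$ has the following properties, where $p\le i<N$.
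\begin{enumerate}
\item At an $\epsilon$-feasible point, $[z_i]\lesssim[u]^{i/N}[v]^{1-i/N}$. In addition, $|z_i|\le[z]$ if $i\ge q$.
\item At a feasible point, $u,v\ge0$ and $|z_i|\le u^{i/N}v^{1-i/N}$.
\item If $0\le\bar u\le\min\{u+\epsilon,v\}$, then the values $z_i=\bar u^{i/N}v^{1-i/N}$ are $\epsilon$-feasible.
\end{enumerate}
\end{lemma}
\begin{proof}
The constraint centered at $z_i$ has the form $\sfQ(z_i;z_{i-k},z_{i+k})$ with $k=k(i)\ge1$.
Suppose that positive numbers $b_0,b_p,\dots,b_N$ and $K\ge1$ satisfy $b_i\le K\sqrt{b_{i-k}b_{i+k}}$ for $p\le i<N$, and let
\[
h_i\coloneqq\log b_i-\tfrac iN\log b_N-(1-\tfrac iN)\log b_0-i(N-i)\log K.
\]
Then $h_0=h_N=0$ and $h_i-(h_{i-k}+h_{i+k})/2\le(1-k^2)\log K\le0$.
If $\max_ih_i$ were positive, this inequality would fail at the largest maximizing index.
Hence $b_i\le K^{N^2}b_N^{i/N}b_0^{1-i/N}$.

For (i), take $b_i=[z_i]$ and $K=2$, using \eqref{eq:Q}. The additional bound comes from the linear constraints.
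For (ii), note that $u$ and $v$ are diagonal entries, take $b_i=|z_i|+\tau$ and $K=1$, and let $\tau\downarrow0$.
In (iii), the values are nonincreasing in $i$ and are feasible when $u$ is replaced by $\bar u$. Since $u$ occurs only on diagonals, the claim follows.
\end{proof}

\subsection{The case of a constant growth function}
\begin{lemma}\label{lem:constant}
Let $\gamma^\star\in(0,1/2]$ and $a_0\in[1/2,1)$ be rational.
\begin{enumerate}
\item The system $\mathsf A\coloneqq\sfM_{\gamma^\star}(z;0,1)$ has trade-off region $[0,\gamma^\star]\times\bbR_+$.
\item The system $\mathsf B\coloneqq\sfM_{1-a_0}(z;1,v)$, in which $v$ is a variable, has trade-off region $[0,1]\times[a_0,\infty)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:mean}, the origin is the only feasible point of $\mathsf A$, all $\epsilon$-feasible points have norm $O(\epsilon^{\gamma^\star})$, and one of them has $z=\epsilon^{\gamma^\star}$. This proves (i).

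An $\epsilon$-feasible point of $\mathsf B$ has $v\ge-\epsilon$ and $|z_i|\lesssim\rho^{a_0}$.
Replacing $v$ by $\max\{v,0\}$ and each $z_i$ by $0$ makes it feasible, so $(0,a_0)$ is admissible.
For large $v$, the values $z_i=2^{-i(N-i)}v^{1-i/N}$ are strictly feasible.
Regularity at $\bU$ is therefore vacuous, and $(1,a_0)$ is admissible by Proposition~\ref{prop:local}.

For $w\in(0,1]$ and $t\ge2$, let $\bm x(w,t)$ be the point with $v=t$ and $z_i=(1+w)^{i/N}t^{1-i/N}$.
It is $w$-feasible and has norm $O(t)$.
Every feasible point satisfies $z\le v^{a_0}\le t^{a_0}+|v-t|$. Hence, with $\calC_{\mathsf B}$ denoting the feasible set,
\begin{equation}\label{eq:amplify}
\dist(\bm x(w,t),\calC_{\mathsf B})\ge\tfrac12\bigl((1+w)^{1-a_0}-1\bigr)t^{a_0}\gtrsim wt^{a_0}.
\end{equation}
The choice $w=1$ shows that every admissible pair has $a\ge a_0$.
\end{proof}

\subsection{The general case}\label{subsec:general}
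\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:main}]
Let $\omega$ satisfy (C1)--(C4), and put $a_0\coloneqq\omega(0)$.
If $\gamma^\star=1$, then $\omega$ is constant. We take the system $y\ge0$ if $a_0=0$, and $\mathsf B$ otherwise.

Let $\gamma^\star\le1/2$.
For each nonconstant affine piece $\ell$, we construct a system whose region contains the epigraph of $\omega$ and is contained in the half-plane $a\ge\ell(\gamma)$.
Joining these systems with $\mathsf A$, and also with $\mathsf B$ if $a_0>0$, then gives a system whose region is exactly the epigraph of $\omega$.

Write $\ell(\gamma)=a_0+s(\gamma-c)$ with rational $s>0$ and $c$.
Since $\ell(0)\le a_0<\ell(\gamma^\star)$, we have $0\le c<\gamma^\star$. Define
\[
\theta\coloneqq\frac{1+sc}{1+s}\in(c,1),\qquad\varphi(\epsilon,\rho)\coloneqq\min\{\epsilon^\theta\rho^{1-\theta},\epsilon^c\}\ge\epsilon.
\]
Condition (C3) gives $s(\gamma^\star-c)\le1-\gamma^\star$, that is, $\gamma^\star\le\theta$.
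Note that $1-\theta=s(\theta-c)$.
For $\gamma\le c$, we bound $\varphi$ by its second term, and for $c\le\gamma\le\gamma^\star$, by a weighted geometric mean of its two terms. This gives
\begin{equation}\label{eq:phi}
\varphi(\epsilon,\rho)\le\epsilon^\gamma\rho^{\max\{0,s(\gamma-c)\}}\le\epsilon^\gamma\rho^{\omega(\gamma)-a_0}\qquad(0\le\gamma\le\gamma^\star).
\end{equation}

Let $\mathsf D$ be the system consisting of $\sfM_\theta(w;0,y)$ and $\sfM_c(w;0,1)$, where $y$ is a variable and the two parts share only the variable $w$.
If $c=0$, the second part is replaced by $w\le1$.
By Lemma~\ref{lem:mean}(ii), the feasible points of $\mathsf D$ are those with $y\ge0$ and all other variables zero.
At an $\epsilon$-feasible point, we have $y\ge-\epsilon$, and Lemma~\ref{lem:mean}(i) gives $[w]\lesssim\varphi(\epsilon,\rho)$.
The auxiliary variables are at most $[w]$ in absolute value, except for those of the first part with $N/2\le i<\theta N$.
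These exist only if $\theta>1/2$, and they are $O(\sqrt{\epsilon\rho})$.
Thus the forward error for $\mathsf D$ is
\begin{equation}\label{eq:D}
O(\varphi(\epsilon,\rho))\ \text{ if $\theta\le1/2$},\qquad O(\varphi(\epsilon,\rho)+\sqrt{\epsilon\rho})\ \text{ in general}.
\end{equation}
For $t\ge2$, set $\epsilon=t^{-s}$ and $y=t$, and use Lemma~\ref{lem:mean}(iii) with $\bar u=\epsilon$ in each part.
The two prescriptions for $w$ agree, since $\epsilon^\theta t^{1-\theta}=t^{-sc}=\epsilon^c$.
We obtain a $t^{-s}$-feasible point $\bm x_t$ of norm $O(t)$ with $w=t^{-sc}$.

\smallskip\noindent\fbox{The case $a_0=0$}
Condition (C4) reads $s(1/2-c)\ge1/2$, that is, $\theta\le1/2$.
By \eqref{eq:phi} and \eqref{eq:D}, the region of $\mathsf D$ contains the epigraph of $\omega$.
If $(\gamma,a)$ is admissible for $\mathsf D$, then the points $\bm x_t$ give $t^{-sc}\lesssim t^{a-s\gamma}$, so $a\ge\ell(\gamma)$.

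\smallskip\noindent\fbox{The case $a_0\ge1/2$}
We add the constraints $\sfM_{1-a_0}(z;1+w,v)$ to $\mathsf D$, with new variables $z$ and $v$.
Since $w=0$ at feasible points, the feasible set is the product of those of $\mathsf D$ and $\mathsf B$.
At an $\epsilon$-feasible point, the new variables form a $[w]$-feasible point of $\mathsf B$.
By Lemmas~\ref{lem:constant}(ii) and~\ref{lem:forms}(iii), their distance from $\calC_{\mathsf B}$ is $O(\rho^{a_0}[w])$.
The total forward error is therefore $O(\rho^{a_0}\varphi(\epsilon,\rho)+\sqrt{\epsilon\rho})$.
For $\gamma\le\gamma^\star$, this is $O(\rho^{\omega(\gamma)}\epsilon^\gamma)$, by \eqref{eq:phi} and because $\gamma\le1/2\le\omega(\gamma)$.

Conversely, the point $(\bm x_t,\bm x(t^{-sc},t))$ is $t^{-s}$-feasible and has norm $O(t)$.
By \eqref{eq:amplify}, every admissible pair satisfies $t^{a_0-sc}\lesssim t^{a-s\gamma}$, so $a\ge\ell(\gamma)$.
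\end{proof}

\subsection{Growth functions with exponentially many pieces}
Each vertex of $\calP$ is an error bound that cannot be obtained by weakening or interpolating other admissible pairs.
The preceding construction spends new blocks on each affine piece.
Repeated folding produces many more pieces. Related doubling constructions are known for approximations of the disk~\cite{BN2001} and for Newton polygons of monotone circuits~\cite{HY2023}.

\begin{theorem}[\textbf{Exponentially many extreme error bounds}]\label{thm:exp}
For every integer $k\ge0$, there is a semidefinite feasibility problem of order $n=14k+28$ whose growth function has at least $2^k$ affine pieces.
It consists of $2\times2$ blocks in which each entry is $0$, $1$, or a variable.
\end{theorem}
\begin{proof}
Write $u\#v\coloneqq\sqrt{uv}$. For $0<\epsilon<1\le y$, set $e_0\coloneqq1$ and define the quantities
\begin{gather*}
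e_j\coloneqq e_{j-1}\#\epsilon=\epsilon^{1-2^{-j}}\quad(1\le j\le3k+5),\qquad
F_0\coloneqq\min\{\epsilon\#y,\ e_1\#1\},\qquad G_0\coloneqq e_2\#1,\\
H_j\coloneqq F_j\#G_j,\qquad G_{j+1}\coloneqq H_j\#\epsilon,\qquad
F_{j+1}\coloneqq\min\{F_j\#e_{3j+5},\ G_j\#e_{3j+5}\}\qquad(0\le j\le k),\\
W'\coloneqq F_{k+1}\#1,\qquad W\coloneqq W'\#1.
\end{gather*}
Our system has the variable $y$ and one variable for each displayed quantity.
Each mean $u\#v$ in the definition of a quantity $z$ contributes the constraint $\sfQ(z;u,v)$, with $\epsilon$ replaced by $0$.
There are $(3k+5)+3+4(k+1)+2=7k+14$ blocks.
The feasible points are those with $y\ge0$ and all other variables zero.
By \eqref{eq:Q} and induction, at an $\epsilon$-feasible point each $[z]$ is at most a constant multiple of the corresponding quantity evaluated at $(\epsilon,\rho)$.
Conversely, the quantities evaluated at $(\epsilon,y)$ form, together with $y$, an $\epsilon$-feasible point.

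Write $y=\epsilon^{-\xi}$ with $\xi\ge0$. Then $F_j=\epsilon^{f_j(\xi)}$ and $G_j=\epsilon^{g_j(\xi)}$, where
\[
f_0=\max\Bigl\{\frac{1-\xi}2,\frac14\Bigr\},\quad g_0=\frac38,\quad
f_{j+1}=\frac{\max\{f_j,g_j\}+1-2^{-3j-5}}2,\quad g_{j+1}=\frac{f_j+g_j+2}4.
\]
All these functions are convex, nonincreasing, and piecewise affine, with values in $[1/4,1]$.
Hence $W=\epsilon^{f(\xi)}$, with $f\coloneqq f_{k+1}/4$, is the largest of the displayed quantities, and $W\le1$.
It follows that $(\gamma,a)$ is admissible if and only if $\epsilon^{f(\xi)}\lesssim\epsilon^{\gamma-a\xi}$ for all $\epsilon$ and $\xi$, that is, if and only if
\begin{equation}\label{eq:legendre}
\gamma\le\inf_{\xi\ge0}\,(f(\xi)+a\xi).
\end{equation}

The functions $\tau_j\coloneqq8^{j+1}(f_j-g_j)$ satisfy $\tau_0(\xi)=1-4\xi$ on $[0,1/2]$ and $\tau_{j+1}=2|\tau_j|-1$.
Thus $[0,1/2]$ splits into $2^k$ intervals, each of which $\tau_k$ maps affinely onto $[-1,1]$.
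Since $2\max\{f_k,g_k\}=f_k+g_k+|f_k-g_k|$ and $f_k+g_k$ is convex, $f$ is nondifferentiable at each of the $2^k$ zeros $\xi\in(0,1/2)$ of $\tau_k$.
For $a$ in the nondegenerate interval $-\partial f(\xi)\subseteq\bbR_+$, the infimum in \eqref{eq:legendre} is attained at $\xi$ and lies in $(0,1/4]$.
So each such zero gives an affine piece of $\omega$ with slope $1/\xi$.
\end{proof}

\section{Global error bounds for the optimality system of SDPs}\label{sec:sdp}
Consider the SDP of minimizing $\langle\bm C,\bX\rangle$ subject to $\calA(\bX)=\bm b$ and $\bX\in\calS_+^n$.
We assume \emph{strict complementarity}: there are a feasible $\bX^\star$ and a dual slack $\bS^\star=\bm C-\calA^*(\bm y^\star)\succeq\bO$ with $\langle\bS^\star,\bX^\star\rangle=0$ and $\rank\bX^\star+\rank\bS^\star=n$.
The set of optimal solutions is then $\calC=\calV\cap\calS_+^n$ with
\[
\calV\coloneqq\{\bX\in\calS^n\mid\calA(\bX)=\bm b,\ \langle\bS^\star,\bX\rangle=0\},
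\]
and we use the notation of the previous sections for this $\calV$.
Up to constant factors, $\Eb$ agrees with the optimality measure
\[
\epsilon_{\rm OM}(\bX)\coloneqq\max\{|\langle\bS^\star,\bX\rangle|,\ \|\calA(\bX)-\bm b\|_2,\ \dist(\bX,\calS_+^n)\}
\]
of \cite[Section~5]{NLL2026}. The explicit bound given there shows that $(1/2,3/2)$ is admissible.

\begin{theorem}[\textbf{Three types of strictly complementary SDPs}]\label{thm:sdp}
Under strict complementarity, the following statements hold.
\begin{enumerate}
\item If $\calL$ is regular at $\bR$ and \eqref{eq:dim} holds, then
$\dist(\bX,\calC)\lesssim\epsilon_{\rm OM}(\bX)+\sqrt{\epsilon_{\rm OM}(\bX)}$ for all $\bX\in\calS^n$.
\item If $\calL$ is regular at $\bR$ and \eqref{eq:dim} fails, then $\gamma^\star=1/2$ and $\omega(\gamma)=\gamma$.
Along sequences with $\epsilon_{\rm OM}(\bX_k)\to0$, the forward error is always bounded but does not always tend to zero.
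\item If $\calL$ is not regular at $\bR$, then $\omega(\gamma)\ge1/2$ for all $\gamma\in[0,\gamma^\star]$.
There is a sequence with $\epsilon_{\rm OM}(\bX_k)\to0$ along which the forward error tends to infinity.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem~\ref{thm:sturm} gives $\gamma^\star\ge1/2$.
The matrix $\bX^\star$ has maximum rank in $\calC$, so we may take $\bU=\bX^\star$.
The range of $\bS^\star$ is $\ker\bU$, which is contained in $\ker\bR$.
Hence $\bS^\star=\Diag(\bO,\bS_{22}^\star)$ and $\ker\bU=\{\bm0\}\times\ker\bU_{22}$.
It follows that $\bS_{22}^\star\in\calS_+^{n-r}\cap\pi(\calV)^\perp$ and $\rank\bU_{22}+\rank\bS_{22}^\star=n-r$.
Since $\bU_{22}\in\hC$, Theorem~\ref{thm:sturm} gives $\widehat\gamma\ge1/2$, and (i) follows from Theorem~\ref{thm:global}.

In (ii), we have $\omega(0)=0$ by Proposition~\ref{prop:gap}, and $\omega(\gamma)\ge\gamma$ on $[0,1/2]$ by Theorem~\ref{thm:global}.
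So $\omega$ is not constant, which forces $\gamma^\star=1/2$.
Now (C3) and convexity give $\omega(\gamma)\le\gamma$.
The assertion on sequences follows from $\omega(0)=0$ and Theorem~\ref{thm:global}.

In (iii), Proposition~\ref{prop:gap} gives $\omega(0)\ge1/2$.
By Lemma~\ref{lem:forms}(ii), the forward error is unbounded on $\{\bX\mid\Eb(\bX)\le\tau\}$ for every $\tau>0$.
\end{proof}

\begin{example}[\textbf{All three types occur}]
Minimizing $X_{22}$ over $\calS_+^2$ is of type (iii), and adding the constraint $X_{12}=0$ makes it of type (i).
Minimizing $z$ over the positive semidefinite matrices of the form
\[
\Diag\left(\begin{pmatrix}y&w\\w&z\end{pmatrix},\ 1+w,\ 1-w\right)
\]
is of type (ii).
Indeed, $\bX^\star=\Diag(1,0,1,1)$ and $\bS^\star=\Diag(0,1,0,0)$ are strictly complementary, and $\calL$ is regular at $\bR=\Diag(1,0,0,0)$.
The set $\calC$ and its recession cone are half-lines, while $\hC$ is the segment $|w|\le1$, so \eqref{eq:dim} fails.
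All three SDPs are strictly feasible and have unbounded optimal sets.
\end{example}

\section{Conclusions and remarks}\label{sec:conclusion}
We have determined all possible trade-offs between the H\"older exponent and the growth order of the radial modulus function for semidefinite feasibility problems.
We have also characterized the problems for which the modulus can be taken constant, and identified their best global exponent.

Our results concern exponents. Unlike those of \cite{NLL2026}, they do not provide explicit multiplicative constants or control their dependence on $n$.
The classification covers bounds of the form \eqref{eq:radial} and the equivalent whole-space bounds in Lemma~\ref{lem:forms}(iii).
A sum of several H\"older terms can be a valid bound although no single term is. Classifying such sums would require describing the worst forward error as a function of both the backward error and the norm, and we leave this open.
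We also do not know the smallest matrix order needed to realize a given growth function.

\appendix
\section{The proof of Lemma~\ref{lem:poly}}\label{app:poly}
We use the following theorem of Allamigeon, Gaubert, and Skomra \cite[Section~3]{AGS2020} (Theorem~4 in the arXiv version); see also \cite{Alessandrini2013}.
\emph{Let $\mathbb K$ be a real closed field with a nontrivial convex valuation and value group $\Gamma$. The image of a semialgebraic subset of $(\mathbb K\setminus\{0\})^m$ under the valuation is a finite union of subsets of $\Gamma^m$, each defined by finitely many linear equations and strict inequalities with integer coefficients and constant terms in $\Gamma$.}

\begin{proof}
Let $\mathbb K$ be the real closed field of germs at $+\infty$ of real semialgebraic functions~\cite{BPR2006}.
Every nonzero germ is asymptotic to $Kt^q$ with $K\ne0$ and $q\in\mathbb Q$. Assigning $q$ to the germ defines a nontrivial convex valuation $\val$ with value group $\mathbb Q$, in the sign convention of \cite{AGS2020}.
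The set
\[
\Omega\coloneqq\{(\epsilon,\rho(\bX),\dist(\bX,\calC))\mid0<\epsilon\le1,\ \bX\in\calC_\epsilon\setminus\calC\}
\]
is semialgebraic. By Lemma~\ref{lem:forms}, the pair $(\gamma,a)$ is admissible if and only if $x_3\lesssim x_1^\gamma x_2^a$ on $\Omega$.

The extension of $\Omega$ to $\mathbb K$ consists of the germs of semialgebraic curves in $\Omega$. Let $T\subseteq\mathbb Q^3$ be its image under $\val$, and put
\[
\calP'\coloneqq\{(\gamma,a)\in[0,1]\times\bbR_+\mid q_3\le\gamma q_1+aq_2\text{ for all }(q_1,q_2,q_3)\in T\}.
\]
By the theorem above, the closure of $T$ in $\bbR^3$ is a finite union of rational polyhedra.
Each is generated by finitely many rational points and rays, and it suffices to impose the inequality on these generators.
Hence $\calP'$ is a rational polyhedron.

Evaluating an admissible bound along curves gives $\calP\subseteq\calP'$.
Conversely, let $(\gamma,a)\in[0,1]\times\bbR_+$ be rational and not admissible.
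The sets $\{\bm x\in\Omega\mid x_3\ge tx_1^\gamma x_2^a\}$ with $t\ge1$ are nonempty and form a semialgebraic family.
Semialgebraic choice~\cite[Chapter~6]{vdD1998} gives a curve whose valuation satisfies $q_3\ge1+\gamma q_1+aq_2$, so $(\gamma,a)\notin\calP'$.
Thus every rational point of $\calP'$ lies in $\calP$.
A rational polyhedron is the convex hull of its rational points, and $\calP$ is convex, so $\calP=\calP'$.
\end{proof}

{\small
\begin{thebibliography}{99}
\bibitem{Alessandrini2013} D.~Alessandrini. Logarithmic limit sets of real semi-algebraic sets. \emph{Adv. Geom.}, 13:155--190, 2013.
\bibitem{AGS2020} X.~Allamigeon, S.~Gaubert, and M.~Skomra. Tropical spectrahedra. \emph{Discrete Comput. Geom.}, 63:507--548, 2020. arXiv:1610.06746.
\bibitem{BPR2006} S.~Basu, R.~Pollack, and M.-F.~Roy. \emph{Algorithms in Real Algebraic Geometry}. Springer, 2nd edition, 2006.
\bibitem{BN2001book} A.~Ben-Tal and A.~Nemirovski. \emph{Lectures on Modern Convex Optimization}. SIAM, 2001.
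\bibitem{BN2001} A.~Ben-Tal and A.~Nemirovski. On polyhedral approximations of the second-order cone. \emph{Math. Oper. Res.}, 26:193--205, 2001.
\bibitem{DH1999} S.~Deng and H.~Hu. Computable error bounds for semidefinite programming. \emph{J. Global Optim.}, 14:105--115, 1999.
\bibitem{DHP2017} S.~T.~Dinh, H.~V.~Ha, and T.~S.~Pham. H\"older-type global error bounds for non-degenerate polynomial systems. arXiv:1411.0859, 2014.
\bibitem{vdD1998} L.~van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
\bibitem{Hoffman1952} A.~J.~Hoffman. On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards}, 49:263--265, 1952.
\bibitem{Hormander1958} L.~H\"ormander. On the division of distributions by polynomials. \emph{Ark. Mat.}, 3:555--568, 1958.
\bibitem{HY2023} P.~Hrube\v{s} and A.~Yehudayoff. Shadows of Newton polytopes. \emph{Israel J. Math.}, 256:311--343, 2023.
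\bibitem{KSS2016} K.~Kurdyka, S.~Spodzieja, and A.~Szlachci\'nska. Metric properties of semialgebraic mappings. \emph{Discrete Comput. Geom.}, 55:786--800, 2016.
\bibitem{LP1998} A.~S.~Lewis and J.-S.~Pang. Error bounds for convex inequality systems. In \emph{Generalized Convexity, Generalized Monotonicity: Recent Results}, pages 75--110. Kluwer, 1998.
\bibitem{Lourenco2021} B.~F.~Louren\c{c}o. Amenable cones: error bounds without constraint qualifications. \emph{Math. Program.}, 186:1--48, 2021.
\bibitem{NY2002} K.~F.~Ng and W.~H.~Yang. Error bounds for abstract linear inequality systems. \emph{SIAM J. Optim.}, 13:24--43, 2002.
\bibitem{NLL2026} M.~Nishijima, G.~Li, and B.~F.~Louren\c{c}o. Radial-type error bounds for semidefinite feasibility problems without strict feasibility: qualitative estimates and asymptotic tightness. arXiv:2608.09013, 2026.
\bibitem{Pataki2007} G.~Pataki. On the closedness of the linear image of a closed convex cone. \emph{Math. Oper. Res.}, 32:395--412, 2007.
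\bibitem{Pataki2017} G.~Pataki. Bad semidefinite programs: they all look the same. \emph{SIAM J. Optim.}, 27:146--172, 2017.
\bibitem{Pataki2026} G.~Pataki. Strict complementarity in semidefinite programming, singularity degree, and the (dis)connection of forward and backward errors. arXiv:2607.12942, 2026.
\bibitem{Reznick1989} B.~Reznick. Forms derived from the arithmetic-geometric inequality. \emph{Math. Ann.}, 283:431--464, 1989.
\bibitem{Robinson1975} S.~M.~Robinson. An application of error bounds for convex programming in a linear space. \emph{SIAM J. Control}, 13:271--273, 1975.
\bibitem{SWW2021} S.~Sremac, H.~J.~Woerdeman, and H.~Wolkowicz. Error bounds and singularity degree in semidefinite programming. \emph{SIAM J. Optim.}, 31:812--836, 2021.
\bibitem{Sturm2000} J.~F.~Sturm. Error bounds for linear matrix inequalities. \emph{SIAM J. Optim.}, 10:1228--1248, 2000.
\bibitem{Zhang2000} S.~Zhang. Global error bounds for convex conic problems. \emph{SIAM J. Optim.}, 10:836--851, 2000.
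\end{thebibliography}
}
\end{document}
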